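\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{algo}{Algorithm}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathcal T}
\newcommand{\B}{\mathbb B}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dom}{dom}

\title{Nonmonotone higher-order Taylor methods with separating cuts:\\ optimal rates for composite problems with bounded level sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the minimization of $F+h$ over $\R^n$, where $F$ has a locally Lipschitz $p$-th derivative, $h$ is convex, and the initial level set is bounded. Nabou proved that the nonmonotone Taylor method NHOTA reduces the stationarity residual at the rate $\mathcal O(k^{-\frac p{p+1}})$. We show that, under the same assumptions, the exponent can be increased in every dimension. Alternating NHOTA with coarse searches on separating hyperplanes gives the rate
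\[
\mathcal O\big(k^{-\frac p{p+1}-\frac p{n-1}}\big),
\]
where $k$ counts all oracle calls. No problem constant has to be known. We prove that this exponent is optimal among deterministic methods once $n$ exceeds an explicit threshold; for $p\le12$, the condition $n\ge7$ is enough. A randomized variant attains the larger exponent $\frac p{p+1}+\frac{2p}n$.
\end{abstract}

\section{Introduction and motivation}\label{sec:1}

The subject of this paper is the composite problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^n} f(x):=F(x)+h(x),
\end{equation}
in which $F$ is of class $C^p$, $p\ge1$, and possibly nonconvex, while $h$ is proper, closed and convex. We ask how small $\dist(0,\partial f(x))$ can be made with $k$ evaluations of $F$ and of its first $p$ derivatives.

\medskip
Regularized Taylor methods give the classical answer $\mathcal O(k^{-p/(p+1)})$ when $D^pF$ is globally Lipschitz \cite{NP,BGMST}. Nabou \cite[Theorem 4.1]{Nabou} obtained this rate for \eqref{eq:problem} when $D^pF$ is only locally Lipschitz and the initial level set is bounded. The method of that paper, NHOTA, accepts steps by the nonmonotone rule of \cite{ZH}. Local smoothness has since been studied further in \cite{Jerad,KA}. On a fixed problem, bounds of this type can be refined from $\mathcal O$ to $o$ \cite{GST}. The exponent, however, cannot be improved by any bound that is independent of the dimension \cite{CDHS}.

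\medskip
Methods for a fixed dimension can do better on a bounded region. For $p=1$ and a cube constraint, Vavasis \cite{Vavasis} starts a descent method from the best point of a grid and obtains $\mathcal O(k^{-\frac12-\frac1n})$. Trapping methods \cite{BM,HZ} repeatedly cut the domain instead. Zhou, Sugiyama and Suzuki \cite{ZSS} extended them to all orders of smoothness. Using function values only, they reach $\widetilde{\mathcal O}(k^{-\frac{p+1}{n-1}})$ on the cube. Trapping must sample each cut finely, and its exponent tends to zero as $n$ grows.

\medskip
Our method samples each cut coarsely, which determines the minimum of $f$ on the cut up to an error $\eta$. It then runs NHOTA from the best known point. If the run gains at most $\eta$, it contains a very short step, and hence an almost stationary point. If it gains more, its value lies strictly below the whole cut, and half of the domain can be discarded.

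\medskip
\noindent\textbf{Contributions.} We work under the hypotheses of \cite[Theorem 4.1]{Nabou}.
\begin{enumerate}
\item For all $p\ge1$, $n\ge2$ and convex $h$, we obtain the deterministic rate $\mathcal O(k^{-\frac p{p+1}-\frac p{n-1}})$ (Theorem \ref{th:main}). Its exponent always exceeds those of \cite{Nabou,Vavasis}. It exceeds the trapping exponent of \cite{HZ,ZSS} for $n\ge4$, and for $n=3$, $p\ge2$.
\item We show that no deterministic method has a better exponent if $n>2+\frac{p+1}{\sqrt{p+1}-1}$, even when $h=0$ and the oracle returns derivatives of all orders (Theorem \ref{th:lower}).
\item Given a bound on the size of the level set, a randomized variant reaches the residual $\mathcal O(k^{-\frac p{p+1}-\frac{2p}n})$ with $k$ oracle calls in expectation (Theorem \ref{th:random}).
\end{enumerate}
For example, when $p=2$ and $n=7$, the exponents of \cite{Nabou} and \cite{ZSS} are $2/3$ and $1/2$. The optimal deterministic exponent is $1$.

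Several ingredients come from earlier work. Separators and random sampling for discrete local search are due to Llewellyn, Tovey and Trick \cite{LTT} and to Aldous \cite{Aldous}. Balancing a grid against descent is the idea of \cite{Vavasis}, and an alternative between trapping and descent appears in \cite{ZSS}. Lower bounds through hidden tubes go back to \cite{HPV,Vavasis}. The recent preprint \cite{Fixed} studies the optimality of gradient descent and the role of randomization for $p=1$ in fixed dimension. It also searches regions with a certified boundary by means of a rank estimate, so our results for $p=1$ may overlap with it. We know of no counterpart for $p\ge2$ or for general $h$.

\medskip
\noindent\textbf{Contents.} Section \ref{sec:2} fixes the notation and Section \ref{sec:3} describes the method. The convergence rates are proved in Section \ref{sec:4} and the lower bound in Section \ref{sec:5}. Section \ref{sec:6} lists what remains open.

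\section{Notations and preliminaries}\label{sec:2}

We use the Euclidean norm on $\R^n$ and the induced norms on multilinear forms. We take $n\ge2$; a problem with $n=1$ is covered by adding a variable $\xi$ and a term $\xi^2$. Throughout,
\[
\nu:=p+1,\qquad \alpha:=\frac1{p+1}+\frac1{n-1}.
\]
We write $\partial f=\nabla F+\partial h$, $S_f(x)=\dist(0,\partial f(x))$ and $\mathcal L_f(x_0)=\{x:f(x)\le f(x_0)\}$. The convex indicator of a set $Q$ is $\iota_Q$, and its boundary is $\operatorname{bd}Q$. A box is a product of compact intervals.

Let $T_p(y;x)=\sum_{i=0}^p\frac1{i!}D^iF(x)[y-x]^i$. If $D^pF$ is $L$-Lipschitz on a box $Q$, Taylor's formula gives, for $x,y\in Q$,
\begin{equation}\label{eq:taylor}
|F(y)-T_p(y;x)|\le\frac L{\nu!}\|y-x\|^\nu,\qquad
\|\nabla F(y)-\nabla T_p(y;x)\|\le\frac L{p!}\|y-x\|^p .
\end{equation}
An \emph{oracle call}, or \emph{query}, at $x$ returns $F(x),\dots,D^pF(x)$. The function $h$ is known. As usual in evaluation complexity, computations with $h$ and with Taylor polynomials already obtained are not counted.

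\section{Nonmonotone Taylor method with separating cuts}\label{sec:3}

We need the following hypotheses, all of which are assumed in \cite[Theorem 4.1]{Nabou}.

\begin{assumption}\label{ass:1}
\leavevmode
\begin{enumerate}
\item $h$ is proper, closed and convex, and $x_0\in\dom h$.
\item $F\in C^p(\R^n)$ and $D^pF$ is locally Lipschitz.
\item $\mathcal L_f(x_0)$ has finite diameter $D$.
\end{enumerate}
\end{assumption}

The local part of our method is NHOTA, restricted to a box and stopped after a given number of trials. Its parameters $M_0,\tilde M,\theta>0$ and $u_{\min}\in(0,1]$ are fixed once and for all. The step cap $\varrho$ is $+\infty$ except in Section \ref{sec:random}.

\begin{algo}[$\mathrm{NHOTA}(w,Q,T)$]\label{alg:local}
Set $\xi_0=w\in Q\cap\dom h$, $\mathcal R_0=f(w)$, $M=M_0$ and $i=0$. Repeat $T$ times:
\begin{enumerate}
\item Let $Q'=\{y\in Q:\|y-\xi_i\|_\infty\le\varrho\}$ and
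\[
s(y)=T_p(y;\xi_i)+\frac M{\nu!}\|y-\xi_i\|^\nu+h(y)+\iota_{Q'}(y).
\]
Find $y$ with $s(y)\le f(\xi_i)$ and $\dist(0,\partial s(y))\le\theta\|y-\xi_i\|^p$, and query it.
\item If $f(y)>\mathcal R_i-\frac{\tilde M}{\nu!}\|y-\xi_i\|^\nu$, reject $y$ and double $M$.
\item Otherwise set $\xi_{i+1}=y$ and $\mathcal R_{i+1}=(1-u)\mathcal R_i+uf(y)$ for some $u\in[u_{\min},1]$. Replace $M$ by $\max\{M/2,M_0\}$ and $i$ by $i+1$.
\end{enumerate}
Return an iterate $\xi_i$, $i\ge0$, with the smallest value of $f$.
\end{algo}

A point $y$ as in step 1 exists, since any minimizer of $s$ qualifies.

The global part is a scan. For a box $X$ with center $c_X$, one query determines
\[
v(X):=\min_{y\in X}\{T_p(y;c_X)+h(y)\}\in(-\infty,+\infty].
\]
If $v(X)$ is finite, let $y_X$ be a minimizer. To \emph{scan} an $r$-dimensional box $H$ with budget $N$, divide each of its edges into $\lceil N^{1/r}\rceil$ equal parts. This gives at most $2^nN$ closed cells. Compute $v$ on all of them, then query and return $y_X$ for a cell with the smallest value. If $H\cap\dom h=\emptyset$, return nothing. By \eqref{eq:taylor} and $2/\nu!\le1$, a returned point $y$ satisfies
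\begin{equation}\label{eq:scan}
f(y)\le\min_Hf+L\big(N^{-1/r}\diam H\big)^\nu .
\end{equation}

\begin{algo}[$\mathrm{Cut}(R,N)$]\label{alg:cut}
Set $Q_0=x_0+[-R,R]^n$, $z_0=x_0$ and $J=n\lceil\log_2N\rceil$, and query $x_0$. For $j=0,\dots,J$:
\begin{enumerate}
\item Put $N_j=\lceil 2^{-j/(2n)}N\rceil$. If $j<J$, let $H_j$ be the section of $Q_j$ that bisects a longest edge perpendicularly. If $j=J$, let $H_j=Q_j$.
\item Scan $H_j$ with budget $N_j$. Among $z_j$ and the returned point, if any, let $w_j$ have the smaller value of $f$.
\item Compute $z_{j+1}=\mathrm{NHOTA}(w_j,Q_j,N_j)$.
\item If $j<J$, let $Q_{j+1}$ be a closed half of $Q_j$, cut along $H_j$, that contains $z_{j+1}$.
\end{enumerate}
\end{algo}

The last loop removes the need to know $D$ or to fix a budget in advance.

\begin{algo}[NHOTA with cuts]\label{alg:main}
For $s=1,2,\dots$ and $i=1,\dots,s$, run $\mathrm{Cut}(2^i,\lceil2^s/i^2\rceil)$.
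\end{algo}

\section{Nonconvex convergence analysis}\label{sec:4}

We first restate the argument of \cite{Nabou} in terms of the decrease that a run actually achieves. Given a Lipschitz constant $L>0$, put
\[
M_{\max}=\max\{M_0,2(L+\tilde M)\},\qquad T_0=2\log_2\frac{M_{\max}}{M_0},
\]
\[
c_1=\frac{L+p!\,\theta+M_{\max}}{p!},\qquad c_2=\frac{4\,\nu!}{u_{\min}\tilde M},\qquad \Gamma=c_1(c_2L)^{p/\nu}.
\]

\begin{lemma}\label{lem:local}
Let $D^pF$ be $L$-Lipschitz on $Q$, let $T\ge\max\{1,T_0\}$, and let $z=\mathrm{NHOTA}(w,Q,T)$. Then all iterates satisfy $f(\xi_i)\le f(w)$. If moreover $f>f(w)$ on $\operatorname{bd}Q$ and
\[
\delta:=\big(c_2(f(w)-f(z))/T\big)^{1/\nu}<\varrho,
\]
then some iterate satisfies $S_f(\xi_i)\le c_1\delta^p$.
\end{lemma}

\begin{proof}
Every accepted step satisfies
\begin{equation}\label{eq:descent}
f(\xi_{i+1})\le\mathcal R_{i+1}\le\mathcal R_i-\frac{u_{\min}\tilde M}{\nu!}\|\xi_{i+1}-\xi_i\|^\nu .
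\end{equation}
Hence $f(\xi_i)\le\mathcal R_i\le f(w)$ for all $i$. By \eqref{eq:taylor}, a trial point satisfies $f(y)\le f(\xi_i)-\frac{M-L}{\nu!}\|y-\xi_i\|^\nu$. It is therefore accepted if $M\ge L+\tilde M$, and so $M\le M_{\max}$ throughout. If $a$ trials are accepted, the final $M$ is at least $2^{T-2a}M_0$. Thus $T-2a\le T_0/2$, which gives $a\ge T/4$.

The number $\mathcal R_a$ is a convex combination of the values $f(\xi_i)$, so $\mathcal R_a\ge f(z)$. Summing \eqref{eq:descent}, we find an accepted step with $\|\xi_{i+1}-\xi_i\|\le\delta$. Under the additional hypotheses, $\xi_{i+1}$ is interior to the set $Q'$ of that step, so the indicator does not contribute to $\partial s(\xi_{i+1})$. The stationarity condition in step 1 and \eqref{eq:taylor} give
\[
S_f(\xi_{i+1})\le\Big(\theta+\frac{M_{\max}}{p!}+\frac L{p!}\Big)\delta^p. \qedhere
\]
\end{proof}

\begin{remark}
Bounding $f(w)-f(z)$ by $f(x_0)-\min f$ gives the rate of \cite{Nabou}. The cuts ensure that in at least one run the decrease is much smaller.
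\end{remark}

\begin{theorem}\label{th:main}
Let Assumption \ref{ass:1} hold. Let $i_0\ge1$ be the least integer with $R:=2^{i_0}>D$, and let $L>0$ be a Lipschitz constant of $D^pF$ on $x_0+[-R,R]^n$. Denote by $x^1,x^2,\dots$ all the points queried by Algorithm \ref{alg:main}. Then, for all $k\ge k_0$,
\[
\min\big\{\dist(0,\partial f(x^i)):\ i\le k,\ f(x^i)\le f(x_0)\big\}\ \le\ C\,k^{-\frac p{p+1}-\frac p{n-1}} .
\]
The constants $C$ and $k_0$ depend only on $n,p,R,L$ and the parameters of NHOTA.
\end{theorem}

\begin{proof}
Consider $\mathrm{Cut}(R,N)$ with $N\ge2T_0^2$. For all $j\le J$,
\[
N_j\ge\sqrt{N/2}\ge T_0,\qquad \diam Q_j\le4\sqrt n\,R\,2^{-j/n}.
\]
Let $r_j=\dim H_j$ and $\eta_j=L(N_j^{-1/r_j}\diam Q_j)^\nu$. By \eqref{eq:scan},
\begin{equation}\label{eq:wj}
f(w_j)\le\min_{H_j}f+\eta_j .
\end{equation}
This also holds when the minimum is $+\infty$. Let $j$ be the first index such that
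\begin{equation}\label{eq:stall}
f(w_j)-f(z_{j+1})\le\eta_j .
\end{equation}
Such an index exists, because $H_J=Q_J$ and so \eqref{eq:wj} implies \eqref{eq:stall} for $j=J$.

We claim that $f>f(z_l)$ on $\operatorname{bd}Q_l$ for all $l\le j$. For $l=0$ this follows from $R>D$. Suppose that it holds for some $l<j$. Since \eqref{eq:stall} fails at $l$, inequality \eqref{eq:wj} gives $f(z_{l+1})<\min_{H_l}f$. We also have $f(z_{l+1})\le f(z_l)$ and $\operatorname{bd}Q_{l+1}\subset H_l\cup\operatorname{bd}Q_l$. The claim follows for $l+1$.

As $f(w_j)\le f(z_j)$, Lemma \ref{lem:local} applies to run $j$. It yields a queried point $x\in\mathcal L_f(x_0)$ with
\[
S_f(x)\le c_1(c_2\eta_j/N_j)^{p/\nu}\le\Gamma(4\sqrt n\,R)^p\big(2^{-j/n}N_j^{-\alpha_j}\big)^p,\qquad \alpha_j:=\frac1\nu+\frac1{r_j}.
\]
The definition of $N_j$ gives
\[
2^{-j/n}N_j^{-\alpha_j}\le N^{-\alpha_j}\,2^{-(j/n)(1-\alpha_j/2)}.
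\]
If $j<J$, then $\alpha_j=\alpha\le3/2$, and the right side is at most $N^{-\alpha}$. If $j=J$, then $\alpha-\frac12\le\alpha_j\le1$ and $2^{J/n}\ge N$, so it is again at most $N^{-\alpha}$. Hence
\begin{equation}\label{eq:onecall}
S_f(x)\le\Gamma(4\sqrt n\,R)^pN^{-p\alpha}.
\end{equation}

For any radius, a call of Cut with budget $N$ makes at most $1+\sum_j((2^n+1)N_j+1)=\mathcal O(N)$ queries, with a constant depending only on $n$. Therefore Algorithm \ref{alg:main} completes its first $s$ passes within $C_n2^s$ queries. Given $k$, take the largest $s$ with $C_n2^s\le k$. For large $k$ we have $s\ge i_0$, and a call $\mathrm{Cut}(R,N)$ with $N\ge k/(2C_ni_0^2)\ge2T_0^2$ has been completed. Now \eqref{eq:onecall} proves the theorem.
\end{proof}

\begin{remark}
The bound does not involve $f(x_0)-\min f$, but its constant depends on $n$. Giving every second query to plain NHOTA retains the bound of \cite{Nabou} as well. The theorem concerns oracle calls. For $p=1$ the cell problems are convex, whereas for $p\ge2$ they require global minimization of an explicit model. Solving them to accuracy $(\diam X)^\nu$ is enough, since this only changes the constant in \eqref{eq:scan}.
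\end{remark}

\subsection{Improved convergence rate with randomization}\label{sec:random}

Assume now that a number $R>D$ is known. Let $Q=x_0+[-R,R]^n$, and divide it into $K\le2^nN^2$ closed cubic cells with edge $\ell=2R/\lceil N^{2/n}\rceil$. Two cells are adjacent if they intersect.

\begin{algo}\label{alg:random}
\leavevmode
\begin{enumerate}
\item Draw $N$ cells independently and uniformly. Let $\bar v$ be the smallest value of $v$ among them, attained at $X$. Let $w$ be the better of $x_0$ and $y_X$, or $w=x_0$ if $\bar v=+\infty$. Compute $z=\mathrm{NHOTA}(w,Q,N)$.
\item Call a cell \emph{low} if its value $v$ is smaller than $\bar v$. Pick a cell containing $z$, and stop if it is not low. Otherwise find its connected component $\mathcal C$ of low cells by breadth-first search.
\item Let $X'$ minimize $v$ over $\mathcal C$, and let $w'$ be the better of $z$ and $y_{X'}$. Run $\mathrm{NHOTA}(w',Q,N)$ with the step cap $\varrho=\ell$.
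\end{enumerate}
\end{algo}

\begin{theorem}\label{th:random}
Let Assumption \ref{ass:1} hold, let $D^pF$ be $L$-Lipschitz on $Q$, and let $N>\max\{T_0,c_2Ln^{\nu/2}\}$. The expected number of queries of Algorithm \ref{alg:random} is at most $C_nN$, where $C_n$ depends only on $n$. In every realization, it queries a point $x\in\mathcal L_f(x_0)$ with
\[
\dist(0,\partial f(x))\le\Gamma(2\sqrt n\,R)^p\,N^{-\frac p{p+1}-\frac{2p}n}.
\]
\end{theorem}

\begin{proof}
Order the cells by increasing $v$. The $i$-th cell is low only if none of the first $i$ cells was drawn. The expected number of low cells is thus at most $\sum_{i=1}^K(1-i/K)^N\le K/(N+1)\le2^nN$. The search examines at most $3^n$ cells for each low cell. This proves the first assertion.

Put $\eta=L(\sqrt n\,\ell)^\nu$. On each cell, the model differs from $f$ by at most $\eta/2$. In particular $f(w)\le\bar v+\eta/2$. We show that one of the two runs decreases $f$ by at most $\eta$.

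Suppose that the first run does not. Then $f(z)<\bar v-\eta/2$, so every cell that meets $\{f\le f(z)\}$ is low. The second run therefore takes place. Its iterates lie in this sublevel set, and by the step cap each new iterate lies in the previous cell or an adjacent one. Hence all of them lie in cells of $\mathcal C$. There we have $f\ge v(X')-\eta/2\ge f(w')-\eta$, as required.

Apply Lemma \ref{lem:local} to the run with decrease at most $\eta$. Its boundary hypothesis holds because $R>D$. Moreover $\delta\le(c_2\eta/N)^{1/\nu}<\ell$ by the choice of $N$. The resulting bound $c_1(c_2\eta/N)^{p/\nu}$ is at most the stated one.
\end{proof}

\section{Lower complexity bound}\label{sec:5}

We now show that the exponent $p\alpha$ of Theorem \ref{th:main} cannot be improved. An adversary builds the objective while answering the queries. Each answer is the germ of the function at the query, so it includes all derivatives.

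The objective has a long descending valley. A valley of depth $N$ must have width about $N^{1/\nu}$, so a method could follow it with long steps. To prevent this we attach many dead ends. The true continuation is marked only by a thinner valley, which is built recursively. We then wind the valley around a torus and stack such tori to fill a cube.

Apart from $n,p,\nu,\alpha$, the notation of this section is independent of the preceding ones. Put $d=n-2$ and $\sigma=\nu^{-1/2}$, and assume that
\begin{equation}\label{eq:dim}
d(\sigma-\sigma^2)>1,\qquad\text{that is,}\qquad n>2+\frac{p+1}{\sqrt{p+1}-1}.
\end{equation}
In particular $d\ge5$. We write points of $\R^{d+1}$ as $y=(t,z)$ and call $t\in\R$ the time. A segment is \emph{horizontal} if $z$ is constant on it. The unit ball of $\R^d$ is $\B$, and fractions of a ball refer to volume. Positive constants $c,C$ may change from line to line. They depend only on $n$, $p$ and the exponent $\kappa$ introduced below.

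\subsection{Trees and wells}

Fix a radial, log-concave, $C^\infty$ probability density $\varphi$ supported in the unit ball of $\R^{d+1}$. Let $\varphi_r$ be its rescaling to radius $r$. For $\T\subset\R^{d+1}$ define
\[
\rho_r[\T]=\varphi_r*\mathbf 1_{\{\dist(\cdot,\T)<4r\}} .
\]
This function equals $1$ within distance $3r$ of $\T$ and vanishes beyond distance $5r$. Its $j$-th derivative is bounded by $Cr^{-j}$ for $j\le\nu$.

When $\T$ is the $t$-axis, $\rho_r[\T]$ has the form $\psi(z/r)$. Convolution preserves log-concavity \cite{Prekopa}, so $\psi$ is radial and log-concave. It is therefore radially nonincreasing, and $\nabla\psi\ne0$ where $0<\psi<1$. By compactness,
\begin{equation}\label{eq:psi}
\|\nabla\psi\|\ge c\quad\text{where}\quad0.1\le\psi\le0.9 .
\end{equation}

A \emph{tree} at scale $m$ consists of a trunk and of branches. The trunk is a polygonal graph over a time interval. Its first edge is horizontal, its slopes have norm at most $1/5$, and its vertices are at least $m$ apart in time. A branch is a segment that leaves an interior vertex forward in time, has slope at most $1/5$, and lasts at most $m/2$. There may be infinitely many branches.

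\begin{lemma}\label{lem:tree}
Let $\T$ be a tree, $r\le m/20$ and $\rho=\rho_r[\T]$. At all times at least $r$ after the start of the trunk,
\[
\|\nabla(t-P\rho)\|\ge c\qquad\text{for every constant }P\ge0 .
\]
\end{lemma}

\begin{proof}
It suffices to prove $\partial_t\rho\le C\|\nabla_z\rho\|$, since then $\partial_t(t-P\rho)\ge1-C\|\nabla_z(t-P\rho)\|$.

Consider a segment of slope at most $1/5$ that leaves a vertex $o'$ forward at time $t'$. A point that is within $4r$ of the segment, but not within $4r$ of $o'$, has time at least $t'-4r/5$. Thus what follows $o'$ does not affect $\rho$ or $\nabla\rho$ up to time $t'-2r$. In particular $\partial_t\rho=0$ along the first edge, up to $2r$ before its end.

Now let $o$ be a noninitial vertex, with time $t_o$. Let $t'$ be the time of the next vertex, or $+\infty$ if there is none. For $t_o-2r\le t\le t'-2r$ we may replace $\T$ by the union of the edges and branches that meet at $o$. The $4r$-neighborhood of this union is a union of convex sets containing $B(o,4r)$. It is star-shaped about every point of that ball. Its translates by vectors of length less than $r$ are therefore star-shaped about $\bar o=o-(3r,0)$. Averaging over the translates gives $(y-\bar o)\cdot\nabla\rho(y)\le0$. On the support of $\rho$, the time component of $y-\bar o$ is at least $r$, and the $z$-component is at most $C$ times the time component. The desired inequality follows.
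\end{proof}

A \emph{well} is a function $W(t,z)=(P+2t)\,\psi((z-\gamma(t))/r(t))$, with constant $P$ and with smooth center $\gamma$ and radius $r$, such that
\[
1\le r\le P+2t\le Cr^\nu,\qquad \|\gamma^{(j)}\|+|r^{(j)}|\le Cr^{1-j}\quad(1\le j\le\nu).
\]
The chain rule gives $\|D^jW\|\le Cr^{\nu-j}$ for $0\le j\le\nu$. It also gives $|\partial_tW-2\psi|\le C\|\nabla_zW\|$ and $\|\nabla_zW\|\ge\|\nabla\psi\|$. By \eqref{eq:psi},
\begin{equation}\label{eq:well}
\|\nabla_zW\|\le c\quad\Longrightarrow\quad|1-\partial_tW|\ge\tfrac12 .
\end{equation}

\subsection{Hiding the continuation of a well}

Let $\ell$ be large, $r=\ell^{1/\nu}$ and $e\in\ell^\sigma\B$. A \emph{passage} of length $\ell$ with exit $e$ is a $C^\infty$ function $G$ on $[0,\ell]\times\R^d$ such that:
\begin{itemize}
\item $G=(\ell+2t)\psi(z/r)$ near $t=0$, and $G=(\ell+2t)\psi((z-e)/r)$ near $t=\ell$;
\item $G=0$ for $\|z\|\ge2\ell^\sigma$;
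\item $\|\nabla(t-G)\|\ge c$, and $\|D^jG\|\le Cr^{\nu-j}$ for $0\le j\le\nu$.
\end{itemize}
For $0\le\kappa<1$ we consider the following statement.
\begin{quote}
$H(\kappa)$: there are $c,C$ such that, for all large $\ell$, an adversary can answer $\lfloor\ell^\kappa\rfloor$ adaptive queries so that at least half of the points of $\ell^\sigma\B$ are exits of passages agreeing with all the answers.
\end{quote}

The induction step and the final construction use the same building block. Let $m\to\infty$, and let $\tau$ and $\mu=m/\tau$ satisfy
\begin{equation}\label{eq:scales}
m^\sigma\le\tau,\qquad m=o(\mu^d).
\end{equation}
For $a,b\in m\B$, the \emph{route} from $(0,a)$ to $b$ stays at $a$ during $[0,2m]$, moves linearly to $b$ during $[2m,12m]$, and stays at $b$ until time $13m$. Routes from $(t_0,a)$ are defined by translation.

An \emph{obstacle} is a ball in $\R^{d+1}$ with radius $r'\in[\tau,m]$. Its \emph{weight} is $(r'/\tau)^d$. A route is \emph{free} if its distance to every obstacle exceeds $60\tau$. The point $(t_0,a)$ is \emph{good} if its route is free for at least $9/10$ of the points $b$. The \emph{load} at $t_0$ is the total weight of the obstacles meeting $[t_0-m,t_0+14m]\times\R^d$.

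If $a,b$ are independent and uniform, the position of the route at any given time has density at most $Cm^{-d}$. An obstacle therefore blocks the route with probability at most $C(r'/m)^d$. By Markov's inequality,
\begin{equation}\label{eq:good}
\text{if the load is $o(\mu^d)$, then $(t_0,a)$ is good for a fraction $1-o(1)$ of the points $a$.}
\end{equation}

\begin{lemma}[One round]\label{lem:round}
Assume $H(\kappa)$ and \eqref{eq:scales}. Let $(0,a)$ be good and $\tau\le P\le3\tau^\nu$. An adversary can fix a set $\T^-$ and answer $K=\lfloor m^\kappa\rfloor$ queries so that the following holds. For at least $4/5$ of the points $b\in m\B$, there are a tree $\T\supset\T^-$, whose trunk is the route to $b$, and a $C^\infty$ function $G$ on $[0,13m]\times\R^d$ such that:
\begin{enumerate}
\item[(i)] $G$ agrees with the answers in this slab. Every point of $\T$ is more than $60\tau$ from the obstacles, and every point of $\T\setminus\T^-$ is more than $60\tau$ from the $K$ queries.
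\item[(ii)] $G=(P+2t)\psi((z-a)/\tau)$ for $t\le m/4$, and $G=(P+2t)\psi((z-b)/\tau)$ near $t=13m$. Also $G=0$ beyond distance $5\tau$ from $\T$.
\item[(iii)] $\|\nabla(t-G)\|\ge c$, $|G|\le P+Cm$, and $\|D^jG\|\le C\tau^{\nu-j}$ for $j\le\nu$.
\item[(iv)] $\T$ can be covered by obstacles of total weight $\mathcal O(m)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The tree.} Let $S=C_0\tau K^{1/d}$ with $C_0$ a large constant. By \eqref{eq:scales}, $S=o(m)$. Let $\T^-$ be the union of all free routes, truncated at time $2m+S$. The tree $\T$ will be the union of $\T^-$ and one complete free route. It is covered by one ball of radius $2S$ and $\mathcal O(\mu)$ balls of radius $\tau$. This proves (iv).

\emph{The function.} Prolong the trunk horizontally at both ends, and let $\rho$ be the function $\rho_\tau$ of the prolonged tree. Let $\bar\gamma$ be the route, mollified in time at scale $\tau$, and put $\tau'=m^{1/\nu}=o(\tau)$. We set $G=P\rho+W$.

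On $[m/2,3m/2]$, the function $W$ is a passage of length $m$ with exit $e$, translated by $(m/2,a)$. At all other times, $W=2t\,\psi((z-\gamma(t))/r(t))$ with the following data:
\[
\begin{array}{c|c|c}
\text{time}&\text{center }\gamma&\text{radius }r\\\hline
{}[0,m/4]&a&\tau\\
{}[m/4,m/2]&a&\text{from $\tau$ to $\tau'$}\\
{}[3m/2,12.2m]&\bar\gamma(t)+e&\tau'\\
{}[12.2m,12.4m]&\text{from $b+e$ to $b$}&\tau'\\
{}[12.4m,12.6m]&b&\text{from $\tau'$ to $\tau$}\\
{}[12.6m,13m]&b&\tau
\end{array}
\]
Each transition uses a fixed smooth step function that is constant near the ends of its interval. The pieces fit together smoothly, and those in the table with $t\ge m/4$ are wells. This gives (ii) and the upper bounds in (iii).

For $t\le m/4$, the function $G$ is itself a well, and \eqref{eq:well} bounds the gradient from below. For $m/2\le t\le12.4m$, the support of $W$ lies within $2\tau$ of the trunk. Near any point we then have $\rho=1$ or $W=0$. In the first case we use \eqref{eq:well} or the definition of a passage, and in the second we use Lemma \ref{lem:tree}. At the remaining times, $\rho$ is independent of $t$, and $\rho$ and $W$ are radially nonincreasing about the same center. Hence $\partial_tG=\partial_tW$ and $\|\nabla_zG\|\ge\|\nabla_zW\|$, and \eqref{eq:well} applies again. This proves (iii).

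\emph{The answers.} For $t\le m/2$, the function $G$ does not depend on later choices. For $m/2<t<3m/2$, the germ of $W$ is supplied by the adversary of $H(\kappa)$. For $t\ge3m/2$, we answer with the germ of $P\rho_\tau[\T^-]$.

After the $K$ queries, we require that the route to $b$ be free, and that its part after time $2m+S$ be more than $60\tau$ from all queries. At any time after $2m+S/2$, the position of the route to a uniform $b$ is uniform in a ball of radius at least $S/20$. Each query thus excludes a fraction at most $C(\tau/S)^d$ of the points $b$. For large $C_0$ the total is at most $1/10$, so at least $4/5$ of the points remain.

Fix one of them. A query $(t,z)$ with $3m/2\le t\le12.2m$ is outside the support of $W$ unless $\|\bar\gamma(t)+e-z\|\le5\tau'$. By \eqref{eq:dim}, these conditions exclude a fraction at most
\[
K(5\tau'/m^\sigma)^d\le Cm^{1-d(\sigma-\sigma^2)}=o(1)
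\]
of the exits. Some exit allowed by $H(\kappa)$ therefore remains. After time $12.2m$, the support of $W$ avoids the queries by the choice of $b$. For the same reason, replacing $\T^-$ by $\T$ does not change $\rho$ near any query. This proves (i).
\end{proof}

Rounds can be played in succession, with $P$ increased by $26m$ each time. A query that is earlier in time than the current slab is answered from the part already built. A later one receives the zero germ. At the end of a round, we add an obstacle of radius $\tau$ around each of its queries. We then choose $b$ so that the next starting point is good. By \eqref{eq:good}, this is possible as long as the load is $o(\mu^d)$. By (i) and (ii), later rounds do not contradict earlier answers.

\begin{lemma}\label{lem:passage}
$H(\kappa)$ holds for every $\kappa\in[0,1)$.
\end{lemma}

\begin{proof}
For $\kappa=0$ there is one query $(t,z)$. We use a single well of radius $r=\ell^{1/\nu}$ whose center moves from $0$ to $e$. If $t\le\ell/2$, let it move during $[0.6\ell,0.8\ell]$; then all exits remain possible. Otherwise answer zero and let it move during $[0.2\ell,0.4\ell]$; then all exits with $\|e-z\|>5r$ remain possible.

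Assume $H(\kappa)$, and take $m=\ell^\sigma$ and $\tau=\ell^{1/\nu}=m^\sigma$. By \eqref{eq:dim}, $\ell=o(\mu^d)$, so \eqref{eq:scales} holds. Play $\lfloor\ell/(13m)\rfloor$ rounds from $(0,0)$, starting with $P=\ell$ and no obstacles. The load never exceeds $\ell$. After the last round, keep the well at $b$ until time $\ell$. To preserve the answers, exclude those $b$ that are within $5\tau$ of the $z$-coordinate of a query. They form a fraction $\mathcal O(\ell\mu^{-d})=o(1)$.

We obtain passages for at least half of all exits, and we have answered at least $c\,\ell^{1-\sigma+\sigma\kappa}$ queries. Hence $H(\kappa')$ holds whenever $1-\kappa'>\sigma(1-\kappa)$. Since $\sigma<1$, finitely many such steps reach any exponent below $1$.
\end{proof}

\subsection{Fitting the construction into a bounded set}

We first close the two ends of a tree. Let $\langle y\rangle=(1+\|y\|^2)^{1/2}$. Fix a smooth nondecreasing function $\omega$ that is $0$ on $(-\infty,1/3]$ and $1$ on $[2/3,\infty)$.

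Suppose that rounds are played from $y_0=(0,a)$, starting with $P=m$. Prolong the trunk by a horizontal \emph{final segment}, of duration between $m$ and $2m$, to a point $y_1=(t_1,b)$ with $t_1\le2\tau^\nu$. Along this segment put $G=(m+2t)\psi((z-b)/\tau)$. Let $\T$ be the whole tree, and define
\[
\rho=\rho_{3\tau}[\T],\qquad \beta_i(y)=\omega(2-\|y-y_i\|/\tau)\quad(i=0,1).
\]
Thus $\beta_i=1$ on $B(y_i,\tau)$, and $\beta_i$ is supported in $B(y_i,2\tau)$.

\begin{lemma}\label{lem:caps}
There are $C^\infty$ functions $g_0,g_1$, vanishing beyond distance $25\tau$ from $\T$, with the following properties.
\begin{enumerate}
\item[(a)] $|g_i|\le Ct_1$, and $\|D^jg_i\|\le C\tau^{\nu-j}$ for $j\le\nu$.
\item[(b)] $g_0=g_1$ beyond distance $7\tau$ from $\T$, and $g_i-\langle y-y_i\rangle$ is constant on $B(y_i,2\tau)$.
\item[(c)] If $\dist(y,\T)\le15\tau$ and $\|y-y_i\|\ge\tau$, then $\|\nabla(g_i-P'\rho-P''\beta_i)(y)\|\ge c$ for all $P',P''\ge0$.
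\item[(d)] Let $y$ be more than $60\tau$ from the final segment. The germs of $g_0,g_1,\rho$ at $y$ are determined by $y_0$, by $\T\cap B(y,60\tau)$, and by the germ of $G$ at $y$ where it is defined.
\end{enumerate}
\end{lemma}

\begin{proof}
We define $g_0,g_1$ within distance $25\tau$ of $\T$, and at the end multiply both by $\rho_{5\tau}[\T]$. This factor equals $1$ within distance $15\tau$. Put
\[
q(y)=(1-\omega(4t/m))\langle y\rangle+\omega(4t/m)\,t .
\]
Then $q=\langle y\rangle$ for $t\le m/12$, and $q=t$ for $t\ge m/6$. The gradient $\nabla_zq$ is a nonnegative multiple of $z$. For $\|z\|\le25\tau$, the derivatives of $q$ of orders $1,\dots,\nu$ are bounded and $\|\nabla q\|\le1.1$. If also $\|y\|\ge\tau$, then $\nabla q=y/\|y\|+o(1)$.

Set $g_0=q(y-y_0)$. Set $g_1=t-G$ for $m/4\le t\le t_1-m/4$. At the two ends, set $g_1=(1-\chi)g_0+\chi\underline g$, where
\[
\begin{aligned}
&\chi=\psi\big(\tfrac{z-a}\tau\big)\,\omega\big(2+\tfrac t\tau\big),&&\underline g=-t-m&&\text{for }t\le\tfrac m4,\\
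&\chi=\psi\big(\tfrac{z-b}\tau\big)\,\omega\big(4-\tfrac{t-t_1}\tau\big),&&\underline g=q(t_1-t,z-b)-t_1-m&&\text{for }t\ge t_1-\tfrac m4 .
\end{aligned}
\]
The pieces fit together smoothly. Properties (a), (b) and (d) follow from these formulas and Lemma \ref{lem:round}.

We check that $\|\nabla g_1\|\ge c$ outside $B(y_1,\tau)$. In the middle part this is Lemma \ref{lem:round}(iii). At the ends, $g_0-\underline g\ge\tau$ on the support of $\chi$, and
\begin{equation}\label{eq:cap}
\nabla g_1=(1-\chi)\nabla g_0+\chi\nabla\underline g-(g_0-\underline g)\nabla\chi .
\end{equation}
For $t\le-\tau$ this gives $\partial_tg_1\le-c$. For $t\ge t_1+\tau$ it gives $\partial_tg_1\ge c$. Elsewhere $\partial_t\chi=0$, and the $z$-components of the three terms are nonnegative multiples of $z-a$, or of $z-b$. So if $\|\nabla g_1\|$ is small, the third term is small, and $\chi\notin[0.1,0.9]$ by \eqref{eq:psi}. If $\chi<0.1$, the point is at least $3\tau$ from the axis, so $\|\nabla g_0\|\ge0.9$. If $\chi>0.9$, then $\|\nabla\underline g\|\ge0.9$ outside $B(y_1,\tau)$. In both cases the first two terms of \eqref{eq:cap} add up to a vector of norm at least $0.81-0.11$, a contradiction.

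We now prove (c). In $B(y_i,2\tau)$ we have $\rho=1$, and it suffices to differentiate along rays from $y_i$. At the other points within $9\tau$ of $\T$, the gradient in (c) equals $\nabla g_i$, which is bounded below. Beyond distance $9\tau$, the function in (c) is $g_0-P'\rho$. For $t\ge m/4$, Lemma \ref{lem:tree} applies to it. For $t\le m/4$, the tree may be replaced by a half-line from $y_0$. As in Lemma \ref{lem:tree}, $\rho$ is then nonincreasing along rays from $y_0$, while $g_0$ increases along them at rate $1-o(1)$.
\end{proof}

\begin{theorem}\label{th:lower}
Assume \eqref{eq:dim}, and let $\varepsilon>0$. For all sufficiently large $k$ and every deterministic method, there is $F\in C^\infty(\R^n)$ such that, with $h=0$,
\[
\|D^{p+1}F\|\le1,\qquad \diam\mathcal L_F(x_0)\le1,\qquad F(x_0)-\min F\le1,
\]
and the first $k$ queries $x^1,\dots,x^k$ satisfy
\[
\min_{i\le k}\|\nabla F(x^i)\|\ \ge\ k^{-\frac p{p+1}-\frac p{n-1}-\varepsilon}.
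\]
This holds even if each query returns the derivatives of all orders.
\end{theorem}

\begin{proof}
Fix $\kappa<1$, let $N\to\infty$, and put
\[
\tau=N^{1/\nu},\qquad\mu=\lceil N^{1/(d+1)}\log N\rceil,\qquad m=\tau\mu,\qquad\Lambda=N/\mu .
\]
By \eqref{eq:dim}, $m\le N^\sigma$ for large $N$. Since $d\ge5$, we also have $\frac1\nu+\frac2{d+1}<1$. Therefore
\begin{equation}\label{eq:top}
m^\sigma\le\tau,\qquad m=o(\Lambda),\qquad\Lambda=o(\mu^d),\qquad N=o(\mu^{d+1}).
\end{equation}

\emph{Step 1: winding a tree.} Let $R=20m$. Map the cylinder $\|z\|\le2m$ onto a solid torus in $\R^{d+1}$ by
\[
\pi(t,z)=\big((R+z_1)\cos(t/R),\,(R+z_1)\sin(t/R),\,z_2,\dots,z_d\big).
\]
Its period $\Pi$ in $t$ exceeds $100m$. The singular values of $D\pi$ lie in $[0.9,1.1]$, and the $j$-th derivatives of its local inverses are $\mathcal O(m^{1-j})$. Passing through $\pi$ thus preserves our gradient and derivative bounds, up to constants.

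A \emph{stage} starts at a good point $y_0$, with load at most $\Lambda$ at every time. It consists of $\lfloor\Lambda/(13m)\rfloor$ rounds and a final segment. A query in the torus is represented by all its lifts. At most one lift is within time $m$ of the current slab, and that one is submitted to the round. Afterwards all the lifts become obstacles.

After each round we also add as obstacles the translates, by $\Pi,2\Pi,\dots$ in time, of the cover from Lemma \ref{lem:round}(iv). These lie too far ahead to affect the next round. The load remains $\mathcal O(\Lambda)=o(\mu^d)$, so all rounds can be played. The last $b$ is also chosen good. The final segment is then part of a free route, whatever its duration in $[m,2m]$.

Consequently $\pi$ is injective on the $25\tau$-neighborhood of the tree of the stage. We transfer $g_0,g_1,\rho,\beta_0,\beta_1$ and
\[
v_i(y)=\langle y-y_i\rangle\,\omega\big(2-\|y-y_i\|/(2\tau)\big)
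\]
to $\R^{d+1}$ through $\pi$, and extend them by zero. Note that $v_i=\langle y-y_i\rangle$ on $B(y_i,2\tau)$ and $v_i=0$ outside $B(y_i,4\tau)$. Below, balls and distances are measured in the lifted coordinates.

\emph{Step 2: stacking the stages.} Write the points of $\R^n$ as $(Y,\tau u)$ with $Y\in\R^{d+1}$. The first stage starts at $(0,0)$; put $Y_0=\pi(0,0)$. Fix smooth functions $\lambda_1,\lambda_2$ such that:
\begin{itemize}
\item $|\lambda_1'|\le1$, $\lambda_1'=-1$ for $u\le-1$, and $\lambda_1(u)=u$ for $u\ge0$;
\item $\lambda_2'\ge0$, $\lambda_2=0$ for $u\le-2$, and $\lambda_2'=2$ for $u\ge-1$.
\end{itemize}
With $A=C_1\Lambda$, where $C_1$ is a large constant, and with a small constant $c_0>0$, define
\[
\widehat F(Y,\tau u)=c_0\langle Y-Y_0\rangle+V(Y,u)+A\big(\lambda_1(u)-\lambda_2(u)U(Y,u)\big).
\]
It remains to specify $(V,U)$. An arrow will denote interpolation with weight $\omega$ over a unit interval of $u$. For $u\le0$ we take $(0,\beta_0)$, and on $[0,1]$ we take $(0,\beta_0)\to(v_0,\beta_0)$, with the functions of the first stage.

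Divide $[1,1+5\mu)$ into $\mu$ half-open \emph{slots} of length $5$. A slot used by a stage carries
\begin{equation}\label{eq:arrows}
(v_0,\beta_0)\to(g_0,\beta_0)\to(g_0,\rho)\to(g_1,\rho)\to(g_1,\beta_1)\to(v_1,\beta_1).
\end{equation}
The endpoint $y_1$ of a stage is the starting point of the next one. In an unused slot the pair stays equal to $(v_1,\beta_1)$ from the preceding stage. After all the slots we take $(v_1,\beta_1)\to(0,0)$, and then $(0,0)$. We call the ball $B(y_1,4\tau)$, over the interval of this last arrow, the \emph{terminal set}.

\emph{Step 3: the adversary.} We play $\lfloor\mu/3\rfloor$ stages, the first of them in the first slot. Every query counts towards the current round. Its $Y$-component is submitted to that round if it lies in the torus. Queries below the current slot are answered from the part already built. Queries above it, or outside the torus, are answered with $V=U=0$. Queries in the current slot are answered by \eqref{eq:arrows} and Lemma \ref{lem:caps}(d), with $v_1=\beta_1=0$ near the query.

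A stage handles at most $\Lambda/13$ queries. Hence at most $\mu/39$ slots ever contain more than $\Lambda$ queries. Each new stage uses the next slot that contains at most $\Lambda$ queries so far. The lifts of those queries are its initial obstacles. There are enough slots for all the stages.

At the end of a stage we must choose the last $b$ and the duration of the final segment. Take both uniformly at random. With probability at least $4/5-o(1)$, the point $b$ is allowed by Lemma \ref{lem:round} and is good. The endpoint $y_1$ is uniform on a set of volume $cm^{d+1}$. By \eqref{eq:top}, with probability $1-o(1)$ it is more than $5\tau$ from all lifts of all queries made so far. By \eqref{eq:good}, with probability $1-o(1)$ it is good for the initial obstacles of the next stage. We fix a choice with all these properties.

The functions placed in unused slots then avoid all earlier queries. The functions of a later stage avoid the earlier queries in its slot. Thus all answers agree with the final $\widehat F$, and no query lies in the terminal set. The number of queries answered is
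\begin{equation}\label{eq:count}
\lfloor\mu/3\rfloor\,\lfloor\Lambda/(13m)\rfloor\,\lfloor m^\kappa\rfloor\ \ge\ cNm^{\kappa-1}\ \ge\ cN^\kappa .
\end{equation}

\emph{Step 4: the gradient.} We show that $\|\nabla\widehat F\|\ge c$ outside the terminal set. Choose $C_1$ so that $|\partial_uV|\le A/2$, which is possible by Lemma \ref{lem:caps}(a). For $u\ge0$,
\[
\partial_u[\widehat F(Y,\tau u)]=\partial_uV+A(1-2U-\lambda_2\partial_uU).
\]
If $\partial_uU=0$ and $U\in\{0,1\}$, this has absolute value at least $A/2$. Since $A/\tau\to\infty$, such points need no further attention.

Consider the remaining points with $u\ge1$, and omit the term $c_0\langle Y-Y_0\rangle$ for the moment.
\begin{itemize}
\item In unused slots, and on the first and fifth arrows of \eqref{eq:arrows}, only the annulus $\tau\le\|y-y_i\|\le2\tau$ remains. There $V-\langle y-y_i\rangle$ is independent of $y$ and $U=\beta_i$. The radial derivative is at least $1/2$.
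\item On the second and fourth arrows, $V=g_i$ and $U$ is a convex combination of $\rho$ and $\beta_i$. The remaining points are covered by Lemma \ref{lem:caps}(c).
\item On the third arrow, only points at distance between $9\tau$ and $15\tau$ from the tree remain. There $V=g_0=g_1$, and Lemma \ref{lem:caps}(c) applies.
\end{itemize}
For small $c_0$, restoring the omitted term preserves the lower bound.

Now let $u\le1$. On $B(y_0,\tau)$ the $u$-derivative is at most $-A/2$, because $\lambda_1'-\lambda_2'\le-1$. On the annulus $\tau\le\|y-y_0\|\le2\tau$, all terms are radially nondecreasing, and the first increases at rate at least $c_0/2$. Outside $B(y_0,2\tau)$, the $u$-derivative is at least $A/2$ if $u\ge0$, and the $Y$-gradient has norm at least $c_0/2$ if $u\le0$.

\emph{Step 5: scaling.} On the support of $U$ we have $A\lambda_2\le CA\mu\le C\tau^\nu$. Together with Lemma \ref{lem:caps}(a), this gives $\|D^\nu\widehat F\|\le C$ and $\widehat F\ge-CN$. At $\hat x_0=(Y_0,0)$ we have $\widehat F\le c_0-2A<-A$. Where $V=\lambda_2U=0$ we have $\widehat F\ge-A$. Hence the level set of $\hat x_0$ lies in the union of the supports of $V$ and $\lambda_2U$, and its diameter is at most $C_2m$ for a constant $C_2$.

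For a large constant $C_3$, the function
\[
F(x)=C_3^{-1}(C_2m)^{-\nu}\,\widehat F\big(\hat x_0+C_2m(x-x_0)\big)
\]
satisfies the three normalizations. Its gradient at every query has norm at least $cm^{-p}\ge c(N^\alpha\log N)^{-p}$. By \eqref{eq:count}, we can answer $k$ queries with $N=Ck^{1/\kappa}$. Choosing $\kappa$ so that $p\alpha/\kappa<p\alpha+\varepsilon$ completes the proof.
\end{proof}

\begin{remark}
The constants in Theorems \ref{th:main} and \ref{th:random} are uniform over the class in Theorem \ref{th:lower}. Under \eqref{eq:dim}, the worst-case number of oracle calls that a deterministic method needs to reach $S_f\le\epsilon$ is therefore
\[
\epsilon^{-\frac{(p+1)(n-1)}{p(n+p)}+o(1)} .
\]
Since $2/n>1/(n-1)$, randomization gives a polynomial gain over every deterministic method. For $1\le p\le12$, condition \eqref{eq:dim} is equivalent to $n\ge7$.
\end{remark}

\section{Conclusion}\label{sec:6}

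Under the assumptions used for NHOTA, the stationarity exponent $\frac p{p+1}$ can be raised to $\frac p{p+1}+\frac p{n-1}$, for every order $p$ and every convex term $h$. Under \eqref{eq:dim}, no deterministic method has a better exponent.

Three questions remain. First, we have not determined the optimal exponent in the dimensions excluded by \eqref{eq:dim}; for $n=2$ and a cube constraint, trapping \cite{HZ,ZSS} is faster than our method. Second, we do not know whether the randomized exponent $\frac p{p+1}+\frac{2p}n$ is optimal. Third, our results count oracle calls, and it would be useful to replace the global cell problems by cheaper ones when $p\ge2$.

\end{document}
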